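# Deriving Sharp Bounds for Time-Series Constraints from Arbitrary Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider time series of length $n\ge2$ whose variables share an integer interval domain with $d+1$ values. For every regular expression, we show how to compute formulae, exact for all $n$ and $d$, for the largest and the smallest number of maximal occurrences. They have the form $A\lfloor n/m\rfloor+C$, where $A$ and $m$ are piecewise affine in $d$, and $C$ is piecewise affine in $d$, $n\bmod m$, $\lfloor n/m\rfloor\bmod m$ and $\lfloor n/m^2\rfloor$. The last two arguments can be dropped once $n$ exceeds a constant times $(d+1)^3$, and for the largest number the exponent $3$ is optimal. This extends the sharp bounds of Arafailova, Beldiceanu and Simonis to all regular expressions. Their bounds on widths extend as well, with one formula for each residue of $n$ modulo a constant.

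## 1 Introduction

A *time-series constraint* links a sequence of integer variables $\langle X_1,\dots,X_n\rangle$ to a result variable $N$. In the framework of [6], it is described by a regular expression $\sigma$ over $\Sigma=\{<,=,>\}$, a feature and an aggregator. The basic example is $\mathrm{NB}\_\sigma$, where $N$ counts the maximal occurrences of $\sigma$ in the word of comparisons between consecutive variables.

To propagate such a constraint, one wants sharp bounds on $N$ as formulae in the length $n$ and in the span $d=u-\ell$ of the common domain $[\ell,u]$. Following [2], Arafailova, Beldiceanu and Simonis [4] derived such bounds from six characteristics of $\sigma$. Their central result [4, Theorem 2] is a sharp upper bound for $\mathrm{NB}\_\sigma$ that can be written as
$$A\cdot\lfloor n/m\rfloor+C^\infty(d,\ n\bmod m),\tag{1}$$
where $A$ and $m$ depend only on $\sigma$ and $d$. It assumes their nb-overlap or nb-no-overlap property. Both properties require words of $\sigma$ that optimise several characteristics at once. Up to one degenerate case, this covers the 22 expressions of the catalogue [3], but it already excludes ${<}{<}\mid{>}{>}$.

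The contribution of this paper is to determine the form of the sharp bounds with no hypothesis on $\sigma$. Theorem 1 shows that, for all $n\ge2$ and $d\ge0$, each of the two sharp bounds for $\mathrm{NB}\_\sigma$ is given by a formula
$$A\cdot\lfloor n/m\rfloor+C\bigl(d,\ n\bmod m,\ \lfloor n/m\rfloor\bmod m,\ \lfloor n/m^2\rfloor\bigr).\tag{2}$$
Here $A=A(d)$, $m=m(d)$ and $C$ are piecewise affine functions computable from $\sigma$. Moreover, (2) reduces to (1) when $n>K(d+1)^3$, where $K$ depends only on $\sigma$. Theorem 2 gives an expression whose upper bound takes the form (1) only after about $2d^3$ steps. Hence (1) does not hold in general, and the cubic threshold is optimal. Theorem 3 extends the bounds of [4] on widths, one residue class of $n$ at a time.

Three other lines of work are relevant. The invariants of [5] concern conjunctions of time-series constraints and are parameterised by $n$, but not by the domain.

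For one fixed $d$, eventual periodicity in $n$ is a classical phenomenon of max-plus algebra [9]; see [1] for recent work on one-letter weighted automata. The general transience bounds in [12] have degree four in the number of states, which here grows with $d$. These results do not give a formula valid for all $d$. We borrow from this area the plan of first making each component periodic and then letting the best components dominate.

Finally, Mansutti and Starchak [11] proved quantifier elimination for Presburger arithmetic with one multiplicative parameter. Combined with our Lemma 4, it would describe the bounds by nested divisions by polynomials in $d$. It would not give the single modulus or the cubic threshold. Our proof uses the exchange argument for periodic knapsack functions [10] and the digit expansion method of Chen, Li and Sam [8].

The paper is organised as follows:

- Section 2 gives the background and defines closed forms.
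- Section 3 introduces the characteristics that we use: blocks, schemes and rates.
- Section 4 derives the bounds on the number of occurrences and shows that the threshold is optimal.
- Section 5 treats the feature width.
- Section 6 compares the results with [4] and shows that they do not extend to all features.

## 2 Background

We first recall time-series constraints, then the classical results on which the proofs rely.

### 2.1 Time-Series Constraints

Throughout, $n\ge2$, all the $X_i$ range over $[\ell,u]$, and we write $d=u-\ell$ and $D=d+1$. The *signature* of a time series is the word of length $n-1$ over $\Sigma$ whose letter $i$ compares $X_i$ with $X_{i+1}$. A word is *$d$-feasible* if it is the signature of a time series over $[0,d]$, or equivalently over $[\ell,u]$.

An *occurrence* of $\sigma$ in a word $w$ is a non-empty interval $[i,j]$ of positions such that $w[i..j]$ belongs to the language $\mathcal L_\sigma$. It is *maximal* if no other occurrence contains it. Its *width* is $j-i+2-a_\sigma-b_\sigma$, where $a_\sigma$ and $b_\sigma$ are trimming constants supplied with $\sigma$. We write $\mathrm{nb}(w)$ for the number of maximal occurrences.

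For a series with signature $w$, the constraint $\mathrm{NB}\_\sigma$ sets $N=\mathrm{nb}(w)$. The constraints $\mathrm{SUM\_WIDTH}\_\sigma$, $\mathrm{MAX\_WIDTH}\_\sigma$ and $\mathrm{MIN\_WIDTH}\_\sigma$ aggregate the widths of the maximal occurrences, with default values $0$, $-\infty$ and $+\infty$. The *sharp* upper (respectively lower) bound is the largest (respectively smallest) value of $N$ for given $n$ and $d$.

**Example 1.** Let $\sigma={<}{<}\mid{>}{>}$ and $d\ge3$. Cut a $d$-feasible word into single letters $=$ and maximal runs of one strict letter. Each part has length at most $d$, and contains one occurrence fewer than its length. The sharp upper bound for $\mathrm{NB}\_\sigma$ is therefore $n-1-\lceil (n-1)/d\rceil$, attained by a prefix of ${<}^d{>}^d{<}^d\cdots$.

Theorem 2 of [4] does not apply here. The overlap is positive, and the smallest variation of maxima is undefined because the superpositions ${<}{<}{<}$ and ${>}{>}{>}$ give it opposite signs. △

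### 2.2 Regular Languages and Presburger Arithmetic

We use four standard facts. The first three are effective.

- **(F1)** A language is regular if and only if it is definable in monadic second-order logic (MSO) [7].
- **(F2)** The letter-count vectors of a regular language form a finite union of *linear sets* $y_0+\mathbb Ny_1+\dots+\mathbb Ny_p$, with vectors $y_i$ over $\mathbb N$ [13]. We call $y_0$ the *base*, and take the *periods* $y_1,\dots,y_p$ to be non-zero.
- **(F3)** Every *Presburger formula*, that is, every first-order formula over $(\mathbb Z,0,1,+,<)$, is equivalent to a Boolean combination of linear inequalities and congruences with fixed moduli [14].
- **(F4)** Among any $M\ge1$ integers, some non-empty subfamily has a sum divisible by $M$.

**Definition 1.** A function $\mathbb N^j\to\mathbb Z\cup\{\pm\infty\}$ is *piecewise affine* if $\mathbb N^j$ has a finite partition, defined by Presburger formulae, such that on each piece the function is either constant or affine with rational coefficients.

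**Definition 2.** A function of $n$ and $d$ has a *closed form* on a set $\mathcal N$ of lengths if there are an integer $K$ and piecewise affine functions $m(d)$, $A(d)$, $C$ and $C^\infty$, with $A$ finite and $1\le m\le KD$, such that for all $d\ge0$ and $n\in\mathcal N$:

1. the function equals (2);
2. if $n>KD^3$, it also equals (1).

Once computed, a closed form is evaluated with a number of arithmetic operations independent of $n$ and $d$.

**Lemma 1.** *Consider a Presburger formula $\psi(x,z)$ with finitely many solutions $z\in\mathbb Z$ for each $x\in\mathbb N^j$. Then $x\mapsto\max\{z:\psi(x,z)\}$, with $\max\emptyset=-\infty$, is piecewise affine, and its pieces and coefficients are computable.*

*Proof.* Apply (F3), and write each inequality involving $z$ as $az\le\lambda(x)$ with $a>0$, or as the negation of one. Let $M$ be a common multiple of the moduli. If $z$ is the largest solution, then $z+M$ is not a solution, so one of these inequalities holds at $z$ and fails at $z+M$. Hence $z=\lfloor\lambda(x)/a\rfloor-i$ with $0\le i<M$.

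This leaves finitely many candidates. Partition the vectors $x$ according to the first candidate, if any, that is the largest solution, and according to $\lambda(x)\bmod a$. ∎

## 3 Characteristics of an Arbitrary Regular Expression

The characteristics of [4] describe one word or two overlapping words of $\mathcal L_\sigma$. Ours describe the paths of an automaton that counts maximal occurrences.

### 3.1 Counting Automaton

A *weighted automaton* is a non-deterministic finite automaton over $\Sigma$ with an integer weight on each transition. The weight of a path is the sum of the weights of its transitions. The automaton *computes* a function $f$ if every non-empty word $w$ labels an accepting path, and all such paths have weight $f(w)$.

**Lemma 2.** *From any regular expression one can construct a weighted automaton that computes $\mathrm{nb}$.*

*Proof.* Mark the last position of every maximal occurrence. Distinct maximal occurrences end at distinct positions, so $w$ receives $\mathrm{nb}(w)$ marks.

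By (F1), the statement that $[i,j]$ is an occurrence can be expressed in MSO, and so can maximality. The correctly marked words thus form a regular language. In an automaton for this language, give weight $1$ to marked letters and weight $0$ to the others, then erase the marks. ∎

From here to Proposition 1 we fix an *arbitrary* weighted automaton. Let $W\ge1$ be an integer bounding the absolute values of its weights. Let $E(d)$ be the set of pairs (length, weight) of its non-empty accepting paths with a $d$-feasible label, and put
$$U(n,d)=\max\{c:(n-1,c)\in E(d)\}.$$
For the automaton of Lemma 2, $U$ is the sharp upper bound for $\mathrm{NB}\_\sigma$.

We write $\operatorname{len}$ and $\operatorname{wt}$ for the two coordinates of a pair. Sums of sets are taken elementwise. For a set $V$ of pairs, $j\odot V$ is the set of sums of $j$ elements of $V$, repetitions allowed, and $V^*=\bigcup_{j\ge0}j\odot V$. The empty sum is $(0,0)$.

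### 3.2 Block Graph

**Definition 3.** A *rising block* is a word over $\{<,=\}$ containing $<$. A *falling block* is a word over $\{>,=\}$ containing $>$. A *flat block* is a non-empty word over $\{=\}$. The *height* of a block is its number of strict letters.

The next observation is implicit in the computation of heights in [4].

**Lemma 3.** *A non-empty word is $d$-feasible if and only if it is a flat block, or a concatenation of alternately rising and falling blocks of height at most $d$.*

*Proof.* If the word is not flat, cut it before each strict letter that differs from the previous strict letter. Along a block of height $h$ the series moves by at least $h$, so feasibility forces $h\le d$.

Conversely, realise each rising block of height $h$ by the values $0,1,\dots,h-1,d$, repeating a value at each $=$. Realise falling blocks symmetrically, from $d$ to $0$. These pieces fit together. A flat block is realised by a constant series. ∎

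For states $p,q$ and a direction (rising or falling), consider the triples (height, length, weight) of the paths from $p$ to $q$ labelled by a block of that direction. These paths form a regular language over the alphabet of transitions. By (F2), the triples form a finite union of linear sets. The same holds for the accepting paths labelled by flat blocks.

Let $P\ge1$ be a common multiple of the positive heights of all the periods. For a period of height $h>0$, write its coefficient as $(P/h)x+r$ with $0\le r<P/h$. Split the linear set according to $r$, and move $r$ copies of the period into the base. After this, every period has height $0$ or $P$.

**Definition 4.** The *block graph* has a vertex for each pair (state, direction), and two further vertices *in* and *out*. Each linear set associated with $p$, $q$ and a direction gives an edge from ($p$, that direction) to ($q$, the opposite direction). Each linear set associated with flat blocks gives an edge from *in* to *out*.

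A non-empty walk is *accepting* if it goes from *in* to *out*, or from a vertex with an initial state to a vertex with a final state.

For an edge $e$, let $h_e$ be the height of its base and $v_e$ the pair (length, weight) of its base. Let $\Pi_e$ and $\Phi_e$ be the sets of pairs of its periods of height $P$ and of height $0$, respectively. Each of these pairs comes from a non-zero vector of transition counts. Hence they, and their non-empty sums, satisfy
$$\operatorname{len}\ge1,\qquad|\operatorname{wt}|\le W\operatorname{len}.\tag{3}$$
Define
$$\operatorname{cap}_e(d)=\Bigl\lfloor\frac{d-h_e}{P}\Bigr\rfloor,\qquad V_e(d)=\bigcup_{0\le j\le\operatorname{cap}_e(d)}(v_e+j\odot\Pi_e).$$
The set $V_e(d)$ is finite, is empty when $d<h_e$, and is non-decreasing in $d$. The triples of $e$ with height at most $d$ give exactly the pairs in $V_e(d)+\Phi_e^*$.

### 3.3 Schemes

By (F2), the edge-count vectors of the accepting walks form a finite union of linear sets $y_0+\mathbb Ny_1+\dots+\mathbb Ny_p$. Split each set according to which periods are used, and move one copy of each used period into the base. We may then assume that the support of $y_0$ contains the supports of $y_1,\dots,y_p$.

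**Definition 5.** These linear sets are the *schemes*. The *edges of a scheme* $S$ are those in the support of its base, and sums and unions over $e$ below range over these edges. The scheme is *active* at $d$ if $d\ge h_e$ for all its edges. In that case put
$$G_i(d)=\sum_e y_i(e)\odot V_e(d),\qquad \Phi_S=\bigcup_e\Phi_e,$$
$$G_S(d)=\Phi_S\cup G_1(d)\cup\dots\cup G_p(d),\qquad E_S(d)=G_0(d)+G_S(d)^*.$$
The elements of $G_S(d)$ are the *generators* of $S$. If $S$ is not active, put $E_S(d)=\emptyset$.

**Lemma 4.**

1. *$E(d)$ is the union of the sets $E_S(d)$.*
2. *Consider a scheme $S$ active at $d$. Then $(k,c)\in E_S(d)$ if and only if there are natural numbers $x_i$, $x_{e,\pi}$ and $x_\varphi$ such that, with $y=y_0+\sum_{i\ge1} x_iy_i$,*
$$(k,c)=\sum_e y(e)v_e+\sum_e\sum_{\pi\in\Pi_e}x_{e,\pi}\pi+\sum_{\varphi\in\Phi_S}x_\varphi\varphi,$$
$$\sum_{\pi\in\Pi_e}x_{e,\pi}\le y(e)\operatorname{cap}_e(d)\quad\text{for every edge } e \text{ of } S.$$
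*In any solution, every unknown is at most $k$.*

*Proof.* By Lemma 3, the elements of $E(d)$ are obtained by choosing an accepting walk and adding one element of $V_e(d)+\Phi_e^*$ for each traversal of an edge $e$.

A walk with edge counts $y=y_0+\sum x_iy_i$ uses exactly the edges of $S$. It contributes nothing if $S$ is not active. Otherwise it contributes
$$\sum_e y(e)\odot V_e(d)+\Phi_S^*=G_0(d)+\sum_{i\ge1}x_i\odot G_i(d)+\Phi_S^*.$$
The union of these sets over the $x_i$ is $E_S(d)$, which proves Part 1.

Part 2 describes the left-hand side. Indeed, any collection of at most $y(e)\operatorname{cap}_e(d)$ elements of $\Pi_e$ can be distributed among $y(e)$ traversals, with at most $\operatorname{cap}_e(d)$ for each. The last claim follows from (3). ∎

### 3.4 Rate

A scheme is *cyclic* if $p\ge1$ or $\Phi_S\ne\emptyset$. For each cyclic scheme fix a pair $g_S$, equal either to $\sum_e y_1(e)v_e$ or to an element of $\Phi_S$. This pair does not depend on $d$, and it is a generator whenever $S$ is active.

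We fix two computable positive integers:

- $\Gamma$ is a common multiple of the lengths of the pairs $g_S$.
- $\kappa$ is such that, for every $d$ and every active scheme, all elements of $G_0(d)\cup G_S(d)$ have length at most $\kappa D$. It exists because $\operatorname{cap}_e(d)\le d$.

**Definition 6.** Consider a cyclic scheme $S$ active at $d$. Its *rate* $\rho_S(d)$ is the largest ratio $\operatorname{wt}/\operatorname{len}$ of a generator. A generator attaining it is *best*. The *corners* of $S$ are the elements of $\Phi_S$ and the generators
$$\sum_e y_i(e)\bigl(v_e+\operatorname{cap}_e(d)\,\pi_e\bigr),\qquad i\ge1,\quad\pi_e\in\Pi_e\cup\{(0,0)\}.$$

Some corner is always best. Indeed, the linear form $\operatorname{wt}-\rho_S(d)\operatorname{len}$ has maximum $0$ on $G_S(d)$. On $G_i(d)$ it is maximised summand by summand, and on $V_e(d)$ it is maximised at a point $v_e+\operatorname{cap}_e(d)\pi_e$.

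**Example 2.** For the expression Decreasing, which is the single letter $>$, one state suffices, with weight $1$ on $>$ and $0$ on the other letters. We can take $P=1$ and one edge for each direction. Both have $h_e=1$ and $\Phi_e=\{(1,0)\}$. The rising edge has $v_e=(1,0)$ and $\Pi_e=\{(1,0)\}$. The falling edge has $v_e=(1,1)$ and $\Pi_e=\{(1,1)\}$.

For $d\ge1$, a period that uses each edge once gives the best corner $(d+1,d)$. These are the values of $m$ and $A$ in (1) for this expression. △

## 4 Constraints on the Number of Occurrences

We prove the main theorem in three steps:

- Section 4.1 studies a single scheme at a fixed $d$.
- Section 4.2 finds one modulus, of order $d$, that serves all the dominant schemes. This settles long series.
- Section 4.3 handles the remaining lengths by expanding them in that modulus.

Section 4.4 then shows that the threshold is optimal.

### 4.1 Step 1: The Bound for One Scheme

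Consider a cyclic scheme $S$ active at $d$. Let $\operatorname{opt}_S(k)$ be the largest weight of an element of $E_S(d)$ of length $k$, or $-\infty$ if there is none. Let $R_S(d)$ be the set of residues modulo $\Gamma$ of the lengths in $E_S(d)$. For each $d$, this set is computable from the finite sets $G_0(d)$ and $G_S(d)$.

**Lemma 5.** *Consider a best generator $g=(\mu,\alpha)$ of $S$, and let $B=4W\Gamma\kappa D$.*

1. *If $k\ge\kappa^2D^2$, then $\operatorname{opt}_S(k+\mu)=\operatorname{opt}_S(k)+\alpha$.*
2. *If $k\ge\Gamma\kappa D$ and $k\bmod\Gamma\in R_S(d)$, then $|\operatorname{opt}_S(k)-\rho_S(d)k|\le B$.*

*Proof.* [Part 1] Adding $g$ shows that $\operatorname{opt}_S(k+\mu)\ge\operatorname{opt}_S(k)+\alpha$.

For the converse, assume that $\operatorname{opt}_S(k+\mu)$ is finite. Write an optimal element as an element of $G_0(d)$ plus generators, with as few generators other than $g$ as possible. If there were at least $\mu$ of those, (F4) would give a non-empty subfamily of total length $j\mu$. Replacing it by $j$ copies of $g$ would not decrease the weight, contradicting our choice.

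So these generators and the element of $G_0(d)$ have total length at most $\mu\kappa D\le\kappa^2D^2<k+\mu$. Hence $g$ is used, and removing one copy gives the converse.

[Part 2] Call $\rho_S(d)\operatorname{len}(x)-\operatorname{wt}(x)$ the *loss* of a pair $x$. Generators have non-negative loss, and by (3) the loss of each pair considered here is at most $2W\operatorname{len}(x)$ in absolute value. Therefore $\operatorname{opt}_S(k)\le\rho_S(d)k+2W\kappa D$.

For the lower estimate, take an element of $E_S(d)$ whose length is congruent to $k$ modulo $\Gamma$. Using (F4), delete subfamilies of generators of total length divisible by $\Gamma$ until fewer than $\Gamma$ generators remain. The length is now some $k_0\le\Gamma\kappa D\le k$.

Write $k-k_0=\Gamma(j\mu+i)$ with $0\le i<\mu$. Add $\Gamma j$ copies of $g$ and $\Gamma i/\operatorname{len}(g_S)$ copies of $g_S$, which gives length $k$. The added copies of $g$ have loss zero, and the rest has length at most $2\Gamma\kappa D$. The total loss is thus at most $B$. ∎

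### 4.2 Step 2: A Common Modulus

**Definition 7.** Consider a residue $s$ modulo $\Gamma$. A scheme is *relevant* for $(s,d)$ if it is cyclic, is active at $d$, and satisfies $s\in R_S(d)$. Let $\rho(s,d)$ be the largest rate of a relevant scheme, or $0$ if there is none. A relevant scheme of rate $\rho(s,d)$ is *leading*.

Call a non-empty set $J$ of residues *uniform* if, for each $d$, the number $\rho(s,d)$ has the same value $\rho(d)$ for all $s\in J$. Every singleton is uniform. Put
$$\mathcal N_J=\{n\ge2:(n-1)\bmod\Gamma\in J\}.$$

Each leading scheme has a best generator of length $O(D)$, but a common multiple of several such lengths could be much larger. The next lemma shows that the generators can be chosen to avoid this.

**Lemma 6.** *Consider a uniform set $J$. One can compute an integer $K_0$ and integer-valued piecewise affine functions $m(d)$ and $A(d)$ such that:*

1. *$2D\le m\le K_0D$ and $A=\rho(d)\,m$;*
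2. *$\Gamma$ divides $m$, and every scheme leading for some $(s,d)$ with $s\in J$ has a best generator whose length divides $m$;*
3. *on each piece, $A$ and all the $\operatorname{cap}_e(d)$ are affine functions of $m$ with rational coefficients.*

*Proof.* For a single value of $d$, let $m$ be $2D\Gamma$ times the product of the lengths of one best generator from each leading scheme. Then $\rho(d)m$ is an integer. Finitely many values of $d$ can be treated in this way, each as its own piece. It therefore suffices to treat $d=Pt+r$, for fixed $0\le r<P$ and all $t$ from a computable $t_0\ge0$ onwards.

Choose $t_0$ so that $\operatorname{cap}_e(d)\ge\Gamma$ for all edges and all $t\ge t_0$. Every scheme is then active. By (F4), each length in $V_e(d)$ is congruent modulo $\Gamma$ to the length of an element of $V_e(d)$ that uses fewer than $\Gamma$ elements of $\Pi_e$. So the sets $R_S(d)$, and hence the relevant schemes, do not depend on $t\ge t_0$.

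Each $\operatorname{cap}_e(d)$ equals $t$ plus a constant. Each corner is therefore a pair $(\mu(t),\alpha(t))$ of integer polynomials of degree at most one. Increase $t_0$ so that, for any two corners, the polynomial $\alpha\mu'-\alpha'\mu$ is identically zero or has a constant non-zero sign for $t\ge t_0$.

The leading schemes are now independent of $t$. Each has a corner $(\mu_S,\alpha_S)$ that is best for all $t\ge t_0$, and all the quotients $\alpha_S/\mu_S$ are the same rational function $\rho$ of $t$. The products below range over the leading schemes.

*Case (a): $\rho$ is constant, or there is no leading scheme.* Since the sets $V_e(d)$ are non-decreasing, the pair $(\mu_S(t_0),\alpha_S(t_0))$ remains a generator for all $t\ge t_0$. Its ratio is $\rho$, so it remains best. Take $m=2D\Gamma\prod_S\mu_S(t_0)$ and $A=\rho m$.

*Case (b): $\rho$ is not constant.* Then $\alpha_S$ and $\mu_S$ are coprime in $\mathbb Q[t]$, since a common factor of degree one would make their quotient constant. By uniqueness of reduced fractions, the polynomials $\mu_S$ are proportional to each other. They are not constant, since by (3) a constant $\mu_S$ would force a constant $\alpha_S$.

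Hence $\mu_S=a_S\mu$, where the $a_S$ are positive integers and $\mu$ is a primitive integer polynomial of degree one that is positive for $t\ge t_0$. In particular $\mu(t)\ge t-t_0+1$, so
$$D\le P(t+1)\le P(t_0+1)\mu(t).$$
Take $m=2P(t_0+1)\Gamma\,\mu\prod_Sa_S$. This is a constant integer multiple of each $\mu_S$, and $A=\rho m$ is the same multiple of $\alpha_S$.

In both cases $A$ is affine in $t$, and $m$ is affine in $t$ and not constant. This gives Part 3 and the existence of $K_0$. ∎

**Lemma 7.** *Consider $J$, $m$ and $A$ as in Lemma 6, and let $K_1=8W\Gamma\kappa^3$. For all $d\ge0$ and $n\in\mathcal N_J$:*

1. *if $n>K_1D^3$, then $U(n+m,d)=U(n,d)+A$;*
2. *if $U(n,d)$ is finite, then $\bigl|U(n,d)-A\lfloor n/m\rfloor\bigr|\le K_1m$.*

*Proof.* Put $k=n-1$ and $\rho=\rho(d)$. A scheme that is not cyclic only produces lengths at most $\kappa D$. So, by Lemma 4, if $k>\Gamma\kappa D$ then
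$$U(n,d)=\max\{\operatorname{opt}_S(k):S\text{ is relevant for }(k\bmod\Gamma,\,d)\}.\tag{4}$$

[Part 1] The same schemes are relevant for $k$ and for $k+m$. If there is none, both sides equal $-\infty$.

Otherwise, let $S'$ be leading and let $S$ be relevant but not leading. Rates are fractions with denominators at most $\kappa D$, so $\rho-\rho_S(d)\ge(\kappa D)^{-2}$. As $k\ge K_1D^3$, we have $(\rho-\rho_S(d))k\ge2B$. Lemma 5(2) gives
$$\operatorname{opt}_S(k)\le\rho_S(d)k+B\le\rho k-B\le\operatorname{opt}_{S'}(k).$$
Thus the maximum in (4) can be restricted to the leading schemes, both at $k$ and at $k+m$. For each of them, Lemma 6(2) and repeated use of Lemma 5(1) give $\operatorname{opt}_{S'}(k+m)=\operatorname{opt}_{S'}(k)+A$.

[Part 2] We have $|U(n,d)-\rho k|\le B$. This follows from (4) and Lemma 5(2) if $k>\Gamma\kappa D$, and from $|U(n,d)|\le Wk$ and $|\rho|\le W$ otherwise. In addition, $|\rho k-A\lfloor n/m\rfloor|\le Wm$. Since $m\ge2D$, we have $B+Wm\le K_1m$. ∎

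### 4.3 Step 3: Sharp Bounds for All Lengths

The systems of Lemma 4 contain products of an unknown with $\operatorname{cap}_e(d)$. By Lemma 7 we only need them for $n=O(m^3)$. In that range the products can be removed by the carry argument of Chen, Li and Sam [8], which we use in the following form.

**Lemma 8.** *Consider fixed $r,H\in\mathbb N$. For integers $m\ge2$ and $\lambda_0,\dots,\lambda_r$ with $|\lambda_j|\le Hm$, the inequality $\sum_j\lambda_jm^j\ge0$ is equivalent to a computable Presburger formula in $m,\lambda_0,\dots,\lambda_r$.*

*Proof.* Define carries by $\xi_0=0$ and $\xi_{j+1}=\lfloor(\lambda_j+\xi_j)/m\rfloor$. By induction, $|\xi_j|\le2H+2$. The numbers $\delta_j=\lambda_j+\xi_j-\xi_{j+1}m$ lie in $[0,m-1]$, and
$$\sum_{j=0}^r\lambda_jm^j=\xi_{r+1}m^{r+1}+\sum_{j=0}^r\delta_jm^j.$$
The inequality therefore holds if and only if $\xi_{r+1}\ge0$.

For a fixed sequence of carries, the conditions $0\le\delta_j<m$ are linear and characterise that sequence. Take their disjunction over the finitely many sequences with $\xi_{r+1}\ge0$. ∎

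**Proposition 1.** *Consider any weighted automaton and any uniform set $J$. Then $U$ has a computable closed form on $\mathcal N_J$.*

*Proof.* Take $m$ and $A$ from Lemma 6, and let $K=\max(K_0,K_1)$. Write $n=n_2m^2+n_1m+n_0$. Let $\psi(d,n_0,n_1,n_2,z)$ be the statement
$$0\le n_0,n_1<m,\quad 0\le n_2\le Km,\quad |z|\le Km,\quad \bigl(n-1,\ A\cdot(n_2m+n_1)+z\bigr)\in E(d).$$

We first show that $\psi$ is equivalent to a Presburger formula. It is enough to do so on each piece of Lemma 6. By Lemma 4, membership in $E(d)$ is a finite disjunction over schemes. Each disjunct consists of conditions $d\ge h_e$ and of a system whose unknowns are at most $n-1$.

Write each unknown as $x''m^2+x'm+x$, with $0\le x,x'<m$ and $0\le x''\le Km$. Express $A$ and the $\operatorname{cap}_e(d)$ in terms of $m$, and clear the constant denominators. Each constraint of the system becomes one or two inequalities $\sum_j\lambda_jm^j\ge0$ of fixed degree, where the $\lambda_j$ are fixed integer affine forms in $z$ and in the digits of $n$ and of the unknowns.

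All these variables are at most $Km$ in absolute value, so $|\lambda_j|\le Hm$ for a computable $H$. Apply Lemma 8 and quantify the digits of the unknowns existentially. Since $m$ is affine in $d$ on the piece, the result is a Presburger formula.

By Lemma 1, the function $C^0(d,n_0,n_1,n_2)=\max\{z:\psi\}$ is piecewise affine. By Lemma 7(2), the restriction $|z|\le Km$ never excludes the optimum. Hence
$$U(n,d)=A\lfloor n/m\rfloor+C^0(d,n_0,n_1,n_2)\qquad\text{if } n\in\mathcal N_J\text{ and } n_2\le Km.\tag{5}$$

Now put $C^\infty(d,n_0)=C^0(d,n_0,0,Km)$. Let $n\in\mathcal N_J$ exceed $KD^3$. The length $n'=Km^3+n_0$ also exceeds $KD^3$. It is congruent to $n$ modulo $m$, so it belongs to $\mathcal N_J$. Lemma 7(1) and (5) give
$$U(n,d)-A\lfloor n/m\rfloor=U(n',d)-A\lfloor n'/m\rfloor=C^\infty(d,n_0).$$
This is (1). To obtain (2), let $C$ equal $C^0$ when $n_2\le Km$, and $C^\infty$ otherwise. ∎

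**Theorem 1.** *Consider an $\mathrm{NB}\_\sigma(\langle X_1,\dots,X_n\rangle,N)$ constraint, where $\sigma$ is any regular expression over $\Sigma$ and all the $X_i$ range over the same integer interval $[\ell,u]$. Let $d=u-\ell$.*

*From $\sigma$ alone, one can compute an integer $K$ and piecewise affine functions $m(d)$, $A(d)$, $C$ and $C^\infty$, with $1\le m\le K(d+1)$, such that for all $n\ge2$ and $d\ge0$ the sharp upper bound on $N$ is*
$$A\cdot\Bigl\lfloor\frac nm\Bigr\rfloor+C\Bigl(d,\ n\bmod m,\ \Bigl\lfloor\frac nm\Bigr\rfloor\bmod m,\ \Bigl\lfloor\frac n{m^2}\Bigr\rfloor\Bigr).$$
*For $n>K(d+1)^3$, this bound equals $A\lfloor n/m\rfloor+C^\infty(d,n\bmod m)$. The same statement holds for the sharp lower bound, with its own $K$, $m$, $A$, $C$ and $C^\infty$.*

*Proof.* The upper bound is the function $U$ of the automaton of Lemma 2. The lower bound is $-U$ for the same automaton with its weights negated. By Proposition 1, it suffices to show that the set of all residues is uniform in both cases.

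Fix $d$, and let $T(n)$ be either bound. It is finite for every $n$. By Lemma 7(2) with $J=\{s\}$, the ratio $T(n)/n$ has a limit $\tau_s$ along $\mathcal N_{\{s\}}$. This limit is $\rho(s,d)$ for the upper bound and $-\rho(s,d)$ for the lower bound.

For any word $w$ and letter $a$, we have $\mathrm{nb}(wa)\le\mathrm{nb}(w)+1$. Indeed, at most one maximal occurrence of $wa$ ends at its last position, and the others are maximal occurrences of $w$.

It follows that $T(n+1)\le T(n)+1$. For the upper bound, delete the last value of an optimal series of length $n+1$. For the lower bound, repeat the last value of an optimal series of length $n$. Hence $\tau_{s+1}\le\tau_s$ for every $s$ modulo $\Gamma$, and all the $\tau_s$ are equal. ∎

### 4.4 Optimality of the Cubic Threshold

We construct an expression with two competing families of signatures. The first has the better rate, by a margin of order $d^{-2}$. The second has an initial advantage of order $d$.

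Let $F_1$ and $F_2$ be the sets of factors of the words described by
$$\bigl(({<}{=})^+\,{>}{<}{>}\bigr)^*\qquad\text{and}\qquad{<}^*\bigl({>}\,({<}{=})^+\bigr)^*,$$
respectively. Let $\sigma_0$ be a regular expression for the regular language $\{<\}\cup\bigl(\Sigma^*\setminus(F_1\cup F_2)\bigr)$.

**Theorem 2.** *Consider the sharp upper bound $U(n,d)$ for $\mathrm{NB}\_\sigma_0$.*

1. *For $d\ge1$ and $n\ge d+3$,*
$$U(n,d)=\max\left(\Bigl\lfloor\frac{(d+1)(n+1)}{2d+3}\Bigr\rfloor,\ \Bigl\lfloor\frac{d(n+d+1)}{2d+1}\Bigr\rfloor\right).$$
2. *Let $d\ge3$ and $n^*=2d^3-d^2-8d-4$. There are no integers $m\ge1$ and $A$ such that $U(n+m,d)=U(n,d)+A$ for all $n\ge n^*$.*

*Proof.* [Part 1] A word outside $F_1\cup F_2$ is its own unique maximal occurrence. Since $F_1\cup F_2$ is closed under taking factors, the occurrences in a word of this set are exactly its letters $<$. So it suffices to maximise the number $N\ge1$ of letters $<$ in a $d$-feasible word of length $k=n-1$, first in $F_1$ and then in $F_2$.

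Call the factor between two consecutive letters $<$ a *gap*. Then $k$ is at least $N$ plus the total length of the $N-1$ gaps.

*Words of $F_1$.* The possible gaps are $=$, $>$ and ${=}{>}$. If a gap $>$ has a preceding gap, that gap is ${=}{>}$. Split the letters $<$ into groups at the gaps ${=}{>}$. Within a group only the first gap can be $>$, so feasibility limits each group to $d+1$ letters. There are thus at least $\lceil N/(d+1)\rceil-1$ gaps of length two, and
$$k\ge2N-2+\lceil N/(d+1)\rceil.$$

Consider the infinite repetition of ${<}{>}({<}{=})^d{>}$. All its prefixes are $d$-feasible and lie in $F_1$, and equality holds for the prefix ending at the $N$-th letter $<$. The optimum over $F_1$ is therefore the largest $N$ with $2N+N/(d+1)\le n+1$. This is the first term.

*Words of $F_2$.* Suppose that $N>d$. At most $d$ letters $<$ come from the initial run ${<}^*$, so at most $d-1$ gaps are empty. The remaining letters $<$ form groups of at most $d$, separated by gaps ${=}{>}$. There are at least $\lceil(N-d)/d\rceil-1$ such gaps. All other gaps have length one, so
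$$k\ge 2N-1-(d-1)+\lceil N/d\rceil-2=2N-d-2+\lceil N/d\rceil.$$

Consider ${<}^d$ followed by the infinite repetition of ${>}({<}{=})^d$. All its prefixes are $d$-feasible and lie in $F_2$, and equality holds for the prefix ending at the $N$-th letter $<$. As $k\ge d+2$, the optimum over $F_2$ does exceed $d$. It is therefore the largest $N$ with $2N+N/d\le n+d+1$. This is the second term.

[Part 2] Let $\beta_1(n)$ and $\beta_2(n)$ be the two fractions of Part 1, before rounding. Then
$$\beta_2(n)-\beta_1(n)=\frac{d^2(2d+3)-(n+1)}{(2d+1)(2d+3)}.$$
Hence $U(n,d)=\lfloor\beta_1(n)\rfloor$ whenever $n+1\ge d^2(2d+3)$. On the other hand, $n^*+1=(2d+3)(d^2-2d-1)$ and $n^*\ge d+3$. At $n^*$ the difference equals $1$, so $U(n^*,d)=\lfloor\beta_1(n^*)\rfloor+1$.

Suppose that $m$ and $A$ exist. Letting $n$ grow shows that $A/m=(d+1)/(2d+3)$. Then $U(n,d)=\lfloor\beta_1(n)\rfloor+1$ for every $n=n^*+jm(2d+3)$ with $j\ge0$. This is false for large $j$. ∎

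Consequently, any formula of the form (1) fails for $\sigma_0$ at some $n\ge n^*$, however $m$, $A$ and $C^\infty$ depend on $d$. The last argument of $C$ in (2) cannot be omitted either, since this would give $U(n+m^2,d)=U(n,d)+Am$ for all $n$.

## 5 Constraints with the Feature Width

Proposition 1 holds for every weighted automaton, so it also applies to widths and to linear combinations of result variables.

**Theorem 3.** *Consider time-series constraints with arbitrary regular expressions and trimming constants, on $n\ge2$ variables ranging over the same integer interval of span $d$. For each of the following bounds, one can compute an integer $\Gamma\ge1$ and a closed form on every residue class of $n$ modulo $\Gamma$:*

1. *the sharp upper and lower bounds for $\mathrm{SUM\_WIDTH}\_\sigma$;*
2. *the sharp upper bound for $\mathrm{MAX\_WIDTH}\_\sigma$ and the sharp lower bound for $\mathrm{MIN\_WIDTH}\_\sigma$;*
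3. *the sharp upper and lower bounds on a fixed integer linear combination of the results of $\mathrm{NB}$ and $\mathrm{SUM\_WIDTH}$ constraints imposed on the same series.*

*Proof.* Singletons are uniform, so by Proposition 1 it suffices to express each bound as $U$ or $-U$ for some weighted automaton.

[Part 1] Take a deterministic automaton for $\mathcal L_\sigma$ with $q$ states. We claim that each position $p$ of a word $w$ lies in at most $q$ maximal occurrences.

Let $[i,j]$ and $[i',j']$ be two of them, with $i<i'$ and hence $j<j'$. If $w[i..p]$ and $w[i'..p]$ led to the same state, then $[i,j']$ would be an occurrence. This contradicts the maximality of $[i,j]$ and proves the claim.

Annotate each position with the number $\nu\le q$ of maximal occurrences containing it, and with a bit $\varepsilon$ telling whether one ends there. The correct annotation is MSO-definable. As in Lemma 2, giving each annotated letter the weight $\nu+(1-a_\sigma-b_\sigma)\varepsilon$ yields an automaton that computes the sum of the widths. For the lower bound, negate the weights.

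[Part 2] Instead, annotate one freely chosen maximal occurrence, setting $\nu=1$ on its positions, $\varepsilon=1$ on its last position, and both to $0$ elsewhere. The admissible annotations are again MSO-definable. With the same weights, the accepting paths labelled $w$ have as weights exactly the widths of the maximal occurrences of $w$.

Thus $U$ is the upper bound for $\mathrm{MAX\_WIDTH}\_\sigma$. After negating the weights, $-U$ is the lower bound for $\mathrm{MIN\_WIDTH}\_\sigma$.

[Part 3] Take the product of the automata that compute the individual results, and combine their weights with the given coefficients, or with their negatives for the lower bound. ∎

**Example 3.** The residue classes cannot be avoided in Theorem 3. Let $\mathcal L_\sigma$ consist of all non-empty words of even length, with $a_\sigma=b_\sigma=0$. For odd $n$ there is one maximal occurrence, of width $n$. For even $n\ge4$ there are two, each of width $n-1$. So the sum of the widths grows with slope $1$ or $2$ according to the parity of $n$. △

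## 6 Synthesis

The table compares our results with the five main theorems of [4]. All entries assume a common interval domain. The results in the last column hold for every regular expression.

| Constraint | Bound | Theorem of [4] | Properties required in [4] | This paper |
|---|---|---|---|---|
| NB | lower | 1 | nb-simple | Theorem 1 |
| NB | upper | 2 | nb-overlap or nb-no-overlap | Theorem 1 |
| MAX_WIDTH | upper | 3 | width-max | Theorem 3 |
| SUM_WIDTH | upper | 4 | width-max and width-sum | Theorem 3 |
| MIN_WIDTH | lower | 5 | width-occurrence | Theorem 3 |

In addition, for fixed coefficients of the result variables, Theorem 3(3) gives the best right-hand side of a linear invariant of the kind studied in [5], as a function of both $n$ and $d$.

All these constraints depend only on the signature. The next proposition shows that the results fail for a feature that reads the values of the series.

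**Proposition 2.** *Consider $\mathrm{SUM\_MAX\_DECREASING}$ over $[0,d]$, whose result is the sum of the $X_i$ with $X_i>X_{i+1}$. Its sharp upper bound $T(n,d)$ satisfies*
$$\lim_{n\to\infty}T(n,d)/n=d-\sqrt{2d}+O(1).$$
*In particular, this limit is not a quotient $A(d)/m(d)$ of polynomials on any infinite set of values of $d$.*

*Proof.* Cut the series into maximal strictly decreasing runs. A run of $j$ values, where $1\le j\le d+1$, contributes at most
$$\sum_{i=0}^{j-2}(d-i)=j\Bigl(d+\frac32-\frac j2-\frac{d+1}j\Bigr).$$
Repeating the run $d,d-1,\dots,d-j+1$ attains this amount in each copy. The limit is thus the largest value of the bracket. It is reached within distance one of $j=\sqrt{2(d+1)}$, which gives the estimate.

A quotient of polynomials is a polynomial plus $O(1)$. No polynomial stays within $O(1)$ of $d-\sqrt{2d}$ on an unbounded set. ∎

## 7 Conclusion

Over a common interval domain, the sharp bounds on the number of maximal occurrences of any regular expression are given by a computable formula with one modulus of order $d$. The form found in [4] holds for every expression beyond a cubic threshold, and for the upper bound this threshold cannot be lowered in order of magnitude.

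The construction is effective, but we make no claim about its cost or about the number of pieces, and we have not implemented it. For the catalogue expressions, the formulae of [4] remain the simpler ones to use.
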